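\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{The Limits of Mediation in Homogeneous\\ Multidefender Security Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who strikes the least protected target draws self-interested
defenders into an arms race. For $n$ defenders, each with $k$ independent
targets of value $v$ and protection cost $c$, Lou, Smith, and Vorobeychik
showed that the resulting loss exceeds the optimum by a factor linear in $n$.
We determine how far this factor can be reduced by a mediator who makes
private, non-binding recommendations, when the attacker still observes the
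resulting coverage. If $v\ge kc$, no correlated equilibrium improves on the
Nash equilibrium. If $v<kc$, then for fixed $v,k,c$ the best correlated
equilibrium has factor $2\ln n+O(1)$. We construct such an equilibrium and
prove a lower bound that matches it up to the additive constant. For large
$n$, making protection more expensive can therefore reduce the best mediated
loss from linear to logarithmic. We also give the asymptotically tight
trade-off between loss and ex ante regret in both regimes, and extend the
results on exact equilibria to the general homogeneous model, outside a
parameter window of width at most $1/n$.
\end{abstract}

\section{Introduction}

Airports, utilities, and computer networks are guarded by many separate
organizations, and an attacker is free to choose among them. Part of what an
organization buys with its security budget is thus the chance that someone
else is attacked. This benefit is private but not social, so each defender
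spends too much.

\citet{LSV15} and \citet{LV15} measured this effect in a Stackelberg game with
$n$ defenders. In their Multi-Target model, each defender owns $k$ targets of
value $v$ and pays $c$ to protect one. Suppose that $nkc>v$, so that the social
optimum protects nothing and loses $v$. When $v\ge kc$, the unique equilibrium
protects everything, and the price of anarchy is $nkc/v$. When $v<kc$, no
coverage profile is an equilibrium, and the best approximate equilibrium loses
$n+1-v/(kc)$ times the optimum. Both ratios are linear in $n$.

These results concern defenders who act in isolation. Real defenders can talk,
and they can take advice from an industry body or a public agency, even one
that cannot compel or pay them. Every equilibrium outcome of such an
arrangement is a correlated equilibrium \citep{Aumann74,Forges86}. To learn how
much of the linear loss is forced by incentives, we must therefore find the
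\emph{best} correlated equilibrium. We call the ratio of its loss to the
optimal loss the correlated price of stability. Our results are as follows.

\begin{enumerate}
\item If $v\ge kc$, the correlated price of stability is exactly $r=nkc/v$, so
mediation is useless. If each defender tolerates an ex ante regret
$\epsilon=\eta v/n$ with $0\le\eta\le1$, the best ratio is
$r(1-\eta^{1/r})+\eta$, up to a factor that tends to $1$ as $r\to\infty$
(Theorem~\ref{thm:cheap}).

\item If $v<kc$, put $\gamma=1-v/(kc)$. For $n\ge100$ with
$2\ln(n/\gamma)\le\sqrt{n-1}$, the correlated price of stability is
\[
2\ln(n/\gamma)+O(1),
\]
with an absolute additive constant. With regret $\eta v/n$ it is
$\min\{2\ln(n/\gamma),\ln(1/\eta)\}+O(1)$. This is our main result
(Theorem~\ref{thm:costly}).

\item For exact equilibria, the same dichotomy holds in the General model of
\citet{LSV15}, for any fixed parameters and all large $n$
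(Theorem~\ref{thm:general}).
\end{enumerate}

The logarithm is specific to correlated equilibrium. When $v<kc$, independent
randomization over coverage vectors gives ratio exactly $n$, while a coarse
correlated equilibrium achieves $1+O(1/n)$ (Proposition~\ref{prop:bench}).

Here is an informal account of the factor $2\ln n$. The mediator secretly picks
a scapegoat and advises her to spend slightly less than everyone else. She
complies only if she is probably not the scapegoat. This lets the probability
of low spending grow by a factor of about $e$ for each additional $v/n$ that a
defender spends, and no faster. The growth has to start somewhere. It is
started by rare outcomes with very high spending, which make it unattractive to
edge up from the bottom. The mediator can afford these outcomes with
probability about $1/n$, and they support an initial probability of about
$1/n^2$. Growing from $1/n^2$ to $1$ costs each defender about $(2\ln n)v/n$.

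Section~2 discusses earlier work, and Section~3 defines the models and solution
concepts. Section~4 contains the analysis. Two supporting proofs are in the
appendix.

\section{Related Work}

Our starting point is the analysis of homogeneous, independent targets by
\citet{LSV15} and \citet{LV15}, which does not consider correlation.
Over-investment against a strategic attacker also arises in the network model
of \citet{AMO16}. Much of the later work on multiple defenders replaces
protection costs by resource constraints, and studies existence, computation,
and coordination mechanisms \citep{GEW18,GEKW20,MAK22,SLF23}. There, security
spending does not itself reduce welfare. \citet{Jiang13} bound the loss from
miscoordination among defenders with a common objective, whereas our defenders'
interests conflict.

Correlation among several leaders has been studied by \citet{CMG21} and
\citet{YXC23}. We use the correlated Stackelberg equilibrium of the latter, who
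show how to learn it in finite games. The ratio we bound is the cost analogue
of the enforcement value of \citet{AMT08}. \citet{DMRS09} design a mediator for
a virus inoculation game, in which the attack is random rather than strategic.

The closest technical work concerns auctions. Our game is an all-pay contest
with $n-1$ winners, a cap on bids, and a penalty for the loser that decreases
with her bid. Nash equilibria of all-pay contests are well understood
\citep{BK98,Siegel09}. For a single prize, \citet{Pavlov23} gives conditions
under which correlation cannot help two bidders, and shows that it can help
three or more symmetric bidders. So the possibility of a gain from correlation
is known. We know of no earlier determination of the largest possible gain in a
many-player contest with a single loser.

We borrow two ideas. Deviations that raise every low recommendation to a common
threshold were used for first-price auctions by \citet{FLN16} and
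\citet{BBM17}; the latter also turn them into a differential inequality. Our
sharp lower bound combines them with downward deviations. Our constructions use
a chain of private signals anchored by a rare event, in the spirit of
\citet{Rubinstein89}.

\section{Multidefender Models}

All three models below are due to \citet{LSV15}. There are $n\ge2$ defenders,
and we write $m=n-1$. Defender $i$ commits to a coverage vector
$q_i\in[0,1]^k$ and pays $c\sum_jq_{ij}$, where $c>0$. The attacker sees all
coverage probabilities and attacks a target drawn uniformly from those with the
least coverage. Let $p_{ij}$ be the probability that target $j$ of defender $i$
is attacked.

\subsection{The Baseline and Multi-Target Models}

In the Multi-Target model, an attack on an unprotected target costs its owner
$v>0$, so
\[
u_i=-c\sum_jq_{ij}-v\sum_jp_{ij}(1-q_{ij}).
\]
The Baseline model is the case $k=1$ and needs no separate treatment.

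\subsection{The General Model}

Here a target is worth $\Omega$ if it is not attacked, $U^c$ if it is attacked
while protected, and $U^u$ if it is attacked while unprotected, where
$\Omega\ge U^c\ge U^u$. We set $v=\Omega-U^u$ and assume $v>0$. The
Multi-Target model is the case $\Omega=U^c=0$.

One normalization serves for all the models. Put
\[
\rho=\frac{kc}{v},\qquad \beta=\frac{U^c-U^u}{kc},\qquad
\gamma=1-\beta,\qquad h(x)=1-\beta x .
\]
Then $h\ge0$ on $[0,\rho]$. In the Multi-Target model, $\beta=1/\rho$ and
$h(\rho)=0$. The \emph{effort} of defender $i$ is
$x_i=\rho\min_jq_{ij}\in[0,\rho]$, and her \emph{loss} is
$(k\Omega-u_i)/v$. With $p_i=\sum_jp_{ij}$, this loss equals
\[
\frac cv\sum_jq_{ij}+p_ih(x_i)\ \ge\ x_i+p_ih(x_i).
\]
Equality holds when $q_i$ is \emph{flat}, meaning that its entries are equal.
We do not restrict the defenders to flat vectors.

\subsection{Solution Concepts}

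A mediator draws a profile $q$ from a commonly known distribution and tells
defender $i$ only $q_i$. The defenders then commit, and the attacker responds
to the vectors actually chosen. Thus the mediator hides nothing from the
attacker. The distribution is an \emph{$\epsilon$-correlated equilibrium}
($\epsilon$-CE) if
\[
\E\,u_i(s(q_i),q_{-i})\le\E\,u_i(q)+\epsilon
\]
for every $i$ and every measurable $s:[0,1]^k\to[0,1]^k$. Regret is measured ex
ante, and a CE is a $0$-CE. Throughout, we write
\[
\eta=n\epsilon/v .
\]
In an $\epsilon$-CE, if we choose one deviation for each defender, their
expected reductions in loss sum to at most $\eta$.

Let $\Lambda$ be the expected total loss, so that social welfare is
$nk\Omega-v\Lambda$. Let $\Lambda^*(\eta)$ be the infimum of $\Lambda$ over all
$\epsilon$-CE. In the Multi-Target model with $nkc\ge v$, optimal welfare is
$-v$ \citep{LSV15}. There, $\Lambda$ is the ratio used in the price of anarchy,
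and $\Lambda^*(0)$ is the correlated price of stability. We consider only
$\eta\le1$, because zero coverage is an $\epsilon$-CE when $\eta=1$.

Two neighboring concepts serve as benchmarks. A \emph{mixed Nash equilibrium}
is a CE in which the $q_i$ are independent. A \emph{coarse} CE is required to
resist only constant maps $s$. The following facts adapt standard arguments
\citep{Siegel09,FLN16} and are proved in the appendix.

\begin{Proposition}\label{prop:bench}
In the \emph{Multi-Target model}:
\begin{enumerate}
\item[(i)] If $v<kc$, mixed Nash equilibria exist, and each has $\Lambda=n$.
\item[(ii)] If $n\ge4$ and $nkc\ge2v$, some coarse CE has $\Lambda\le1+4/n$.
\end{enumerate}
\end{Proposition}

\section{Correlated Equilibrium Analysis of Independent Multi-Defender Security
Games}

We first derive necessary conditions and sufficient conditions for obedience,
valid in all the models. We then treat the Multi-Target model on each side of
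$v=kc$, and finally the General model.

\subsection{Incentive Constraints}

Let $Y\le X$ be the smallest and second smallest of the $n$ efforts, counted
with multiplicity, and put
\[
A(z)=\Pr[Y<z],\qquad B(z)=\Pr[X<z].
\]
Note that $A\ge B$. The attacked defender has effort $Y$, and
$Y+h(Y)=1+\gamma Y$. Hence
\begin{equation}\label{eq:loss}
\Lambda\ge1+\E[mX+\gamma Y].
\end{equation}

\begin{Lemma}\label{lem:up}
In every $\epsilon$-CE, for all $0<z\le t\le\rho$,
\begin{equation}\label{eq:up}
h(t)\Pr[Y<z,\,X<t]\le\eta+\gamma\,\E[(t-Y)\one_{Y<z}]+m\,\E[(t-X)\one_{X<z}].
\end{equation}
In particular,
\begin{equation}\label{eq:growth}
h(t)B(t)\le\eta+\gamma\int_0^tA+m\int_0^tB .
\end{equation}
\end{Lemma}

\begin{proof}
Each defender considers switching to flat effort $t$ whenever her recommended
effort is below $z$. If $Y\ge z$, nobody switches. Fix an outcome with $Y<z$
and a defender $i^*$ with effort $Y$. Every defender who may be attacked is a
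switcher. So the switchers' original losses sum to at least $h(Y)$ plus the sum
of their efforts.

After her own unilateral switch, a switcher other than $i^*$ is not attacked
and loses $t$. There are at most $m$ such switchers, they exist only if $X<z$,
and each had effort at least $X$. After her switch, $i^*$ loses at most
$t+h(t)\one_{X\ge t}$. The gains therefore sum to at least
\[
h(Y)-h(t)\one_{X\ge t}-(t-Y)-m(t-X)\one_{X<z}
=h(t)\one_{X<t}-\gamma(t-Y)-m(t-X)\one_{X<z}.
\]
Taking expectations gives \eqref{eq:up}. Setting $z=t$ gives
\eqref{eq:growth}.
\end{proof}

Our constructions are \emph{scapegoat mediators}. Such a mediator has an
interval of signals containing $0$, and a continuous map $\phi$ from signals to
$[0,\rho]$. The map is zero on signals $z\le0$, is strictly increasing on
signals $z\ge0$, and satisfies $h(\phi(z))>0$. The mediator draws signals $y<x$
with density proportional to a function $f(y,x)\ge0$. It recommends flat effort
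$\phi(y)$ to one uniformly chosen defender, the scapegoat, and flat effort
$\phi(x)$ to all others. The total loss in that outcome is
\begin{equation}\label{eq:outcome}
1+m\phi(x)+\gamma\phi(y).
\end{equation}
Extend $f$ by zero, and define
\[
a(z)=\int f(z,x)\,dx,\qquad b(z)=\int f(y,z)\,dy,\qquad g=\gamma a+mb,\qquad
\Delta(z,t)=\frac{|\phi(t)-\phi(z)|}{h(\phi(t))}.
\]

\begin{Lemma}\label{lem:obey}
A defender with signal $z>0$ does not gain by moving to any vector of effort
$\phi(t)$, where $t\ge0$, provided that
\begin{align}
\int_z^tf(z,x)\,dx&\le\Delta(z,t)\,g(z)&&\text{if }t>z,\tag{Up}\\
m\int_t^zf(y,z)\,dy&\ge\Delta(z,t)\,g(z)&&\text{if }t<z.\tag{Down}
\end{align}
\end{Lemma}

\begin{proof}
Up to a common factor, her posterior gives weight $f(z,x)\,dx$ to being the
scapegoat while the others have signal $x$. It gives weight $mf(y,z)\,dy$ to
someone else being the scapegoat with signal $y$. Her weighted loss from
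obeying is $a(z)+\phi(z)g(z)$.

After the move she spends at least $\phi(t)$, and she is attacked at least when
her effort is strictly the lowest. Her weighted loss is thus at least
\[
a(z)+\phi(t)g(z)-h(\phi(t))\int_z^tf(z,x)\,dx\qquad\text{if }t\ge z,
\]
and at least
\[
a(z)+\phi(t)g(z)+m\,h(\phi(t))\int_t^zf(y,z)\,dy\qquad\text{if }t<z.
\]
Comparing with the loss from obeying proves the lemma.
\end{proof}

Our first mediator is an exponential ladder. It is approximate only because,
with probability $\eta$, it tells everyone to leave all targets unprotected.
The verification is in the appendix.

\begin{Lemma}\label{lem:ladder}
In the \emph{Multi-Target model}, let $0<\eta\le1$, and suppose that one of the
following holds:
\begin{enumerate}
\item[(a)] $\rho\le1$ and $n\rho\ge6$; set $d=\ln(\rho m)$ and
$\lambda=\rho m-1-d$.
\item[(b)] $\rho>1$, $m\ge5$, and $\ln(1/\eta)\le(m-1)/4$; set $d=\ln m$ and
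$\lambda=\rho(m-1)$.
\end{enumerate}
Then $\lambda>1$. With $L=\ln(1/\eta)/\lambda$, the scapegoat mediator with
real signals given by
\[
\phi(z)=\rho\bigl(1-e^{-\max(z,0)}\bigr),\qquad
f(y,x)=e^{\lambda y}\,\one_{y<x<\min(y+d/\lambda,\,L)}
\]
is an $\epsilon$-CE, and $\Pr[x\le z]=e^{\lambda(z-L)}$ for $z\le L$.
\end{Lemma}

\subsection{The Multi-Target Model with $v\ge kc$}

We begin with the regime in which full protection is a Nash equilibrium.

\begin{Theorem}\label{thm:cheap}
In the \emph{Multi-Target model}, suppose that $v\ge kc$ and $r=nkc/v>1$. For
$0\le\eta\le1$, put $F_r(\eta)=r(1-\eta^{1/r})+\eta$.
\begin{enumerate}
\item[(i)] Every $\epsilon$-CE has $\Lambda\ge F_r(\eta)$. Every CE has
$\Lambda=r$, and if $v>kc$, the only CE is full protection.
\item[(ii)] If $r\ge6$, then
$\Lambda^*(\eta)\le\bigl(1+O(\frac{\ln r}{r})\bigr)F_r(\eta)$, with an absolute
implied constant.
\end{enumerate}
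\end{Theorem}

\begin{proof}
(i) Here $\gamma\le0$. Put $\kappa=m+\gamma=(r-1)/\rho>0$ and
$I(t)=\eta+\kappa\int_0^tB$. Since $A\ge B$, inequality \eqref{eq:growth} gives
$hB\le I$. Hence $I'\le\kappa I/h$ almost everywhere on $[0,\rho)$, which means
that $Ih^{r-1}$ is nonincreasing. It follows that
\[
B(t)\le\eta\,h(t)^{-r}\qquad(0\le t<\rho).
\]
Since $Y\le X$ and $\gamma\le0$, inequality \eqref{eq:loss} gives
$\Lambda\ge1+\kappa\E X=1+\kappa\int_0^\rho(1-B)$. Substituting $s=h(t)$,
\[
\Lambda\ge1+(r-1)\int_{\eta^{1/r}}^1(1-\eta s^{-r})\,ds=F_r(\eta).
\]
When $\eta=0$, we obtain $X=\rho$ almost surely and $\Lambda\ge r$. Each
defender can guarantee loss $\rho$ by protecting everything, so $\Lambda=r$.
Now \eqref{eq:loss} reads $0\ge\gamma\,\E[Y-\rho]$. If $v>kc$, then $\gamma<0$,
so $Y=\rho$ almost surely.

(ii) For $\eta=0$, use full protection. It is an equilibrium because a
deviation to effort $t<\rho$ loses at least $t+h(t)\ge\rho$. For $\eta>0$, use
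Lemma~\ref{lem:ladder}(a), and put $\sigma=e^{-L}=\eta^{1/\lambda}\ge\eta$. By
\eqref{eq:outcome} and $\gamma\le0$,
\[
\Lambda\le1+\rho m\int_0^Le^{-z}\bigl(1-e^{\lambda(z-L)}\bigr)dz
=1+\rho m\Bigl(1-\sigma-\frac{\sigma-\eta}{\lambda-1}\Bigr)
\le(\rho m+1)(1-\sigma)+\eta .
\]
The function $s\mapsto s(1-\eta^{1/s})$ is nondecreasing, and $\lambda\le r$.
So $\Lambda\le\frac{\rho m+1}{\lambda}F_r(\eta)$. Since $r-1\le\rho m\le r$,
the leading factor is $1+O(\ln r/r)$.
\end{proof}

Thus the linear loss survives every exact correlated equilibrium. It does not
survive even a very small tolerance for regret. Since
$F_r(\eta)\le\ln(1/\eta)+\eta$, the best loss remains a constant fraction of
$r$ only when $\eta$ is exponentially small in $r$.

\subsection{The Multi-Target Model with $v<kc$}

When $v<kc$, a defender who is sure to be attacked would rather save her money.
This allows the mediator to start a ladder without any regret.

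\begin{Theorem}\label{thm:costly}
In the \emph{Multi-Target model}, suppose that $v<kc$, so that
$\gamma=1-v/(kc)>0$, and that
\begin{equation}\label{eq:large}
n\ge100\qquad\text{and}\qquad2\ln(n/\gamma)\le\sqrt{n-1}.
\end{equation}
For $0\le\eta\le1$, put $\ell=\min\{2\ln(n/\gamma),\,\ln(1/\eta)\}$, where
$\ln(1/0)=\infty$. Then
\[
\ell-18\ \le\ \Lambda^*(\eta)\ \le\ \ell+11 .
\]
\end{Theorem}

We have not optimized the constants. We prove the two main steps under weaker
assumptions, so that they also apply to the General model.

For the lower bound, \eqref{eq:growth} would limit $B$ to exponential growth at
rate about $m$, were it not for the term involving $A$. We show that this term
can matter only if the defenders pay for outcomes with high effort.

\begin{Lemma}\label{lem:lower}
Suppose that $\rho\ge1$, $0\le\beta<1$, $0\le\eta\le1$, and \eqref{eq:large}
holds. With $\ell$ as in Theorem~\ref{thm:costly}, every $\epsilon$-CE has
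$\Lambda\ge\ell-18$.
\end{Lemma}

\begin{proof}
We may assume $\ell\ge1$. Put $L=\ell/m$, so that $mL\ge1$, $mL^2\le1$, and
$L\le1/8$. Let $S=\E\sum_i(x_i-L)_+$ be the expected effort in excess of $L$.
Then
\begin{equation}\label{eq:split}
\Lambda\ge m\,\E\min(X,L)+S=\ell-m\int_0^LB+S .
\end{equation}

\emph{Step 1: bounding $A$.} We claim that for $0<z\le L$ and $2L\le u\le1/2$,
\begin{equation}\label{eq:A}
\gamma A(z)\le2umB(z)+4\eta+\frac{8\gamma^2S}{mu^2}.
\end{equation}
Put $t=u/(\gamma+\beta u)$. Then
\[
2L\le u\le t\le1,\qquad h(t)\ge\gamma,\qquad\gamma t=u\,h(t),\qquad
1-t=\gamma t(1-u)/u .
\]
The right side of \eqref{eq:up} is at most $\eta+\gamma tA(z)+mtB(z)$.
Multiplying by $\gamma/h(t)$ gives
\begin{equation}\label{eq:near}
\gamma\Pr[Y<z,\,X<t]\le\eta+u\gamma A(z)+umB(z).
\end{equation}

Next, let each defender consider switching to flat effort $z$ whenever her
recommended effort is at least $t$. A switcher loses at least $t$ before the
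switch, and at most $z+h(z)=1+\gamma z$ after it. Her gain is therefore at
least
\[
-(1-t+\gamma z)\ge-(1-t+\gamma t)=-\gamma t/u .
\]
The expected number of switchers is at most $S/(t-L)\le2S/t$. On the event
$\{Y<z,\,X\ge t\}$ there are $m$ switchers. Each of them remains unattacked and
gains at least $t-z\ge t/2$. Consequently,
\[
\frac{mt}{2}\Pr[Y<z,\,X\ge t]\le\eta+\frac{2\gamma S}{u}.
\]
Since $mt\ge2$, $t\ge u$, and $\gamma\le1$, this yields
\[
\gamma\Pr[Y<z,\,X\ge t]\le\eta+\frac{4\gamma^2S}{mu^2}.
\]
Adding \eqref{eq:near} and using $1-u\ge1/2$ proves \eqref{eq:A}.

\emph{Step 2: bounding $B$.} Let $J(z)=\eta+\gamma\int_0^zA+m\int_0^zB$. On
$[0,L]$, inequality \eqref{eq:growth} gives $B\le J/(1-L)\le(1+2L)J$. Apply
\eqref{eq:A} with
\[
u=2L+\tfrac14e^{-mz/3}\in[2L,1/2].
\]
Since $(1+2u)(1+2L)\le1+2u+4L$, for almost every $z\in[0,L]$ we have
\[
J'(z)\le m\bigl(1+8L+\tfrac12e^{-mz/3}\bigr)J(z)+4\eta
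+\frac{128\gamma^2S}{m}e^{2mz/3}.
\]
Moreover, $\int_0^Lm(8L+\frac12e^{-mz/3})\,dz\le8+\frac32<10$. Gr\"onwall's
inequality, applied to $e^{-mz}J(z)$, now gives
\[
e^{-mz}J(z)\le e^{10}\Bigl(\eta+\frac{4\eta}{m}+\frac{384\gamma^2S}{m^2}\Bigr)
\le400\,e^{10}(1+S)\,e^{-\ell}.
\]
The last step uses $e^{-\ell}=\max\{\eta,\gamma^2/n^2\}$ and $n\ge100$. Since
$1+2L\le5/4$ and $500<e^7$, we obtain
\[
B(z)\le Me^{-m(L-z)}\quad\text{on }[0,L],\qquad\text{where }M=e^{17}(1+S).
\]

\emph{Step 3: the loss.} Because also $B\le1$,
\[
m\int_0^LB\le\int_0^\infty\min\{1,Me^{-s}\}\,ds=1+\ln M\le18+S .
\]
Substituting in \eqref{eq:split} completes the proof.
\end{proof}

The matching mediator is a sum of three densities. A \emph{ladder} carries
almost all of the probability. A thin \emph{wedge} supplies the low signals
from which the ladder grows. A faint uniform \emph{background} keeps the
defenders who receive high recommendations from cutting back.

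\begin{Lemma}\label{lem:exact}
Suppose that $\rho\ge1$, $0\le\beta<1$, and \eqref{eq:large} holds. Then some
CE has $\Lambda\le2\ln(n/\gamma)+11$.
\end{Lemma}

\begin{proof}
Use signals in $[0,1]$, with
\[
\phi(z)=z/D(z),\qquad D(z)=\gamma+\beta z=\gamma(1-z)+z .
\]
Then $h(\phi(t))=\gamma/D(t)$ and
$\phi(t)-\phi(z)=\gamma(t-z)/(D(t)D(z))$, so $\Delta(z,t)=|t-z|/D(z)$. All
recommended efforts are below $\phi(1)=1$ almost surely, so efforts above $1$
are worse than flat effort $1$. Writing $G=g/D$, by Lemma~\ref{lem:obey} it
suffices to ensure that
\begin{align}
f(z,x)&\le G(z)&&(0<z<x<1),\label{eq:U}\\
\frac{m}{z-t}\int_t^zf(y,z)\,dy&\ge G(z)&&(0\le t<z<1).\label{eq:D}
\end{align}

\emph{The construction.} Put $\ell=2\ln(n/\gamma)$ and $\xi=(\ell+2)/m$. By
\eqref{eq:large}, $\xi\le1/8$. Define
\[
L=\frac{\gamma\xi}{1-\beta\xi},\qquad
\lambda=\frac{m}{D(L)}=\frac{m(1-\beta\xi)}{\gamma},\qquad
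\tau=\frac{2\gamma}{m},\qquad z_0=\frac{\tau}{1+\tau}.
\]
These satisfy
\begin{equation}\label{eq:facts}
\phi(L)=\xi,\qquad\lambda L=\ell+2,\qquad L\le\gamma/7,\qquad
\lambda z_0\le2,\qquad\lambda\tau(1-L)\ge1 .
\end{equation}
In particular, $z_0<L$. On the triangle $0<y<x<1$, let
\[
f=\frac{4}{m-1}f_0+f_1+f_2,\qquad f_0=1,\qquad f_1=\one_{y<\tau(1-x)},\qquad
f_2=e^{\lambda(y-z_0)}\one_{z_0<y<x<L}.
\]
Write $a_j,b_j,g_j,G_j$ for the quantities belonging to $f_j$. They are
nonnegative and linear in the density. Direct integration gives
\begin{align*}
a_0(z)&=1-z, & b_0(z)&=z,\\
a_1(z)&=(1-z/z_0)_+, & b_1(z)&=\min\{z,\tau(1-z)\},\\
a_2(z)&=(L-z)e^{\lambda(z-z_0)}, & b_2(z)&=(e^{\lambda(z-z_0)}-1)/\lambda .
\end{align*}
The last line holds for $z_0<z<L$, and $a_2=b_2=0$ elsewhere. The two terms
defining $b_1$ are equal at $z_0$.

\emph{Upward deviations.} We have $G_0(z)=(\gamma(1-z)+mz)/D(z)\ge1=f_0$. So
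for \eqref{eq:U} it remains to show that $f_1(z,x)+f_2(z,x)\le G_1(z)+G_2(z)$.
If $z\le z_0$, the left side is at most $1$. Since $\gamma/z_0=\gamma+m/2$,
\[
g_1(z)-D(z)=z\,(m-\gamma/z_0-\beta)=z\,(m/2-1)\ge0,
\]
so $G_1(z)\ge1$. If $z_0<z<L$, the left side is at most $e^{\lambda(z-z_0)}$.
Here $m/D(z)\ge\lambda$, so by \eqref{eq:facts},
\[
G_1(z)+G_2(z)\ge\lambda\bigl(b_1(z)+b_2(z)\bigr)
=\lambda\tau(1-z)+e^{\lambda(z-z_0)}-1\ge e^{\lambda(z-z_0)}.
\]
If $z\ge L$, the left side is zero.

\emph{Downward deviations.} Fix $t<z$, and put
\[
R=\frac{\gamma(1-z)}{D(z)},\qquad
\Sigma_j=\frac{m}{z-t}\int_t^zf_j(y,z)\,dy-G_j(z).
\]
For the background, $\Sigma_0=m-G_0(z)=(m-1)R$. For the wedge,
$a_1(z)\le1-z$ and $mb_1(z)\le2\gamma(1-z)$, so $\Sigma_1\ge-3R$.

For the ladder, $\Sigma_2=0$ unless $z_0<z<L$. In that range, $f_2(\cdot,z)$ is
nondecreasing on $(0,z)$, so its average over $(t,z)$ is at least
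$b_2(z)/z\ge7b_2(z)/\gamma$. Also,
\[
a_2(z)=(L-z)(1+\lambda b_2(z))\le1-z+mb_2(z),
\]
because $\lambda L\le m$. Using $D(z)\ge\gamma$, we get
$G_2(z)\le R+2mb_2(z)/\gamma$. Hence $\Sigma_2\ge-R$ for all $z$. Altogether,
\[
\frac{4}{m-1}\Sigma_0+\Sigma_1+\Sigma_2\ge4R-3R-R=0 .
\]
This is \eqref{eq:D}, so the mediator is a CE.

\emph{The loss.} Put $s=\lambda(L-z_0)\ge\ell>9$. The ladder has mass
\[
\frac{e^s-1-s}{\lambda^2}\ge\frac{e^\ell\gamma^2}{2m^2}\ge\frac12 .
\]
The weighted background has mass $2/(m-1)$, and the wedge has mass at most
$\tau/2\le1/m$. So $\Pr[x\ge L]\le6/(m-1)$. We have $\phi(x)\le\xi$ when $x<L$,
and $\phi\le1$ always. By \eqref{eq:outcome},
\[
\Lambda\le2+m\xi+\frac{6m}{m-1}\le\ell+11 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:costly}]
The lower bound is Lemma~\ref{lem:lower}. If $\ell=2\ln(n/\gamma)$, the upper
bound is Lemma~\ref{lem:exact}. Otherwise
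$\ell=\ln(1/\eta)\le\sqrt m\le(m-1)/4$, and Lemma~\ref{lem:ladder}(b) applies.
All efforts in that mediator are at most $\rho L=\ell/(m-1)$. So
\eqref{eq:outcome} gives $\Lambda\le1+n\ell/(m-1)\le\ell+2$.
\end{proof}

Together, the two theorems show that a higher protection cost can benefit the
defenders. Fix $v$ and $k$. At $kc=v$, every CE has welfare $-nv$. If $c$ is
doubled, the best CE has welfare $-(2\ln n+O(1))v$. By
Proposition~\ref{prop:bench}, no mixed Nash equilibrium shows this improvement.

We can also compare at equal regret. The approximate equilibrium of
\citet{LSV15} has $\epsilon=v(kc-v)/(cnk)$, that is, $\eta=\gamma$, and its
ratio is $n+\gamma$. Under \eqref{eq:large}, the best ratio that a mediator can
achieve with the same ex ante regret is $\ln(1/\gamma)+O(1)$.

Finally, Lemmas~\ref{lem:lower} and~\ref{lem:exact} use only that the attacker
picks \emph{some} least covered target. The value $2\ln(n/\gamma)+O(1)$ is
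therefore the same under every measurable tie-breaking rule.

\subsection{The General Model}

If $\Omega=U^c$, the General model is the Multi-Target model with utilities
shifted by a constant. We therefore assume $\Omega>U^c$.

\begin{Theorem}\label{thm:general}
In the \emph{General model}, suppose that $\Omega>U^c$.
\begin{enumerate}
\item[(i)] If $U^c-U^u>kc-\frac{n-1}{n}(\Omega-U^c)$, the only CE is full
protection.
\item[(ii)] If $kc\ge\Omega-U^u$, and \eqref{eq:large} holds with
$\gamma=1-(U^c-U^u)/(kc)$, then
\[
2\ln(n/\gamma)-18\le\Lambda^*(0)\le2\ln(n/\gamma)+11 .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) The hypothesis says that $\rho+h(\rho)/n<1$, and we have $h(\rho)>0$. Hence
\[
\delta=\min\{1,\rho+h(\rho)\}-\rho-h(\rho)/n>0 .
\]
The function $t+h(t)$ is affine, so it is at least $\rho+h(\rho)/n+\delta$ on
$[0,\rho]$. In particular, full protection is an equilibrium.

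Now take any CE, and repeat the deviation in Lemma~\ref{lem:up} with $t=\rho$.
After her switch, $i^*$ can be attacked only if all $nk$ targets are fully
covered, and then with probability $1/n$. So she loses at most
$\rho+h(\rho)/n$. On $\{Y<z\}$, the gains therefore sum to at least
$\delta-m\rho\one_{X<z}$. This gives $\delta A(z)\le m\rho B(z)$ for
$0<z\le\rho$. By \eqref{eq:growth},
\[
h(\rho)B(t)\le\Bigl(m+\frac{|\gamma|m\rho}{\delta}\Bigr)\int_0^tB
\qquad(0<t\le\rho).
\]
Gr\"onwall's inequality gives $B=0$ on $[0,\rho]$. Hence $A(\rho)=0$, as
required.

(ii) Here $\rho\ge1$ and $0\le\beta<1$, so Lemmas~\ref{lem:lower}
and~\ref{lem:exact} apply.
\end{proof}

The hypothesis of (i) is the strict form of the equilibrium existence condition
of \citet{LSV15}. The theorem does not cover the window
$1-h(\rho)/n\le\rho<1$, which has width at most $1/n$. Any fixed parameters lie
outside this window for all large $n$.

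When $\Omega<0$, welfare includes the constant $nk\Omega$, and the ratio in
case (ii) is $(nk|\Omega|+v\Lambda)/(nk|\Omega|+v)$. For fixed parameters,
\citet{LSV15} found that the ratio of their approximate equilibrium tends to
$1+v/(k|\Omega|)$. For the best CE it is $1+\Theta((\ln n)/n)$.

\section{Conclusion}

For homogeneous, independent targets, we have determined how far non-binding
advice can reduce over-investment by many defenders. In the Multi-Target model,
if full protection is an equilibrium, no correlated equilibrium does better. If
it is not, a mediator can reduce the loss ratio from linear in $n$ to
$2\ln n+O(1)$, and no further. Our arguments use the symmetry of the defenders
and the independence of the targets. We leave open the value of mediation when
costs differ among defenders or failures spread between targets.

\begin{thebibliography}{99}\small

\bibitem[Acemoglu et~al.(2016)]{AMO16}
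Acemoglu, D., Malekian, A., \& Ozdaglar, A. (2016). Network security and
contagion. \emph{Journal of Economic Theory}, 166.

\bibitem[Ashlagi et~al.(2008)]{AMT08}
Ashlagi, I., Monderer, D., \& Tennenholtz, M. (2008). On the value of
correlation. \emph{Journal of Artificial Intelligence Research}, 33.

\bibitem[Aumann(1974)]{Aumann74}
Aumann, R.~J. (1974). Subjectivity and correlation in randomized strategies.
\emph{Journal of Mathematical Economics}, 1.

\bibitem[Barut and Kovenock(1998)]{BK98}
Barut, Y., \& Kovenock, D. (1998). The symmetric multiple prize all-pay auction
with complete information. \emph{European Journal of Political Economy}, 14.

\bibitem[Bergemann et~al.(2017)]{BBM17}
Bergemann, D., Brooks, B., \& Morris, S. (2017). First-price auctions with
general information structures: Implications for bidding and revenue.
\emph{Econometrica}, 85.

\bibitem[Castiglioni et~al.(2021)]{CMG21}
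Castiglioni, M., Marchesi, A., \& Gatti, N. (2021). Committing to correlated
strategies with multiple leaders. \emph{Artificial Intelligence}, 300.

\bibitem[D\'iaz et~al.(2009)]{DMRS09}
D\'iaz, J., Mitsche, D., Rustagi, N., \& Saia, J. (2009). On the power of
mediators. In \emph{WINE}.

\bibitem[Feldman et~al.(2016)]{FLN16}
Feldman, M., Lucier, B., \& Nisan, N. (2016). Correlated and coarse equilibria
of single-item auctions. In \emph{WINE}. arXiv:1601.07702.

\bibitem[Forges(1986)]{Forges86}
Forges, F. (1986). An approach to communication equilibria.
\emph{Econometrica}, 54.

\bibitem[Gan et~al.(2018)]{GEW18}
Gan, J., Elkind, E., \& Wooldridge, M. (2018). Stackelberg security games with
multiple uncoordinated defenders. In \emph{AAMAS}.

\bibitem[Gan et~al.(2020)]{GEKW20}
Gan, J., Elkind, E., Kraus, S., \& Wooldridge, M. (2020). Mechanism design for
defense coordination in security games. In \emph{AAMAS}.

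\bibitem[Jiang et~al.(2013)]{Jiang13}
Jiang, A.~X., Procaccia, A.~D., Qian, Y., Shah, N., \& Tambe, M. (2013).
Defender (mis)coordination in security games. In \emph{IJCAI}.

\bibitem[Lou et~al.(2015)]{LSV15}
Lou, J., Smith, A.~M., \& Vorobeychik, Y. (2015). Multidefender security games.
arXiv:1505.07548.

\bibitem[Lou and Vorobeychik(2015)]{LV15}
Lou, J., \& Vorobeychik, Y. (2015). Equilibrium analysis of multi-defender
security games. In \emph{IJCAI}.

\bibitem[Mutzari et~al.(2022)]{MAK22}
Mutzari, D., Aumann, Y., \& Kraus, S. (2022). Robust solutions for
multi-defender Stackelberg security games. arXiv:2204.14000.

\bibitem[Pavlov(2023)]{Pavlov23}
Pavlov, G. (2023). Correlated equilibria and communication equilibria in
all-pay auctions. \emph{Review of Economic Design}.
doi:10.1007/s10058-023-00333-x.

\bibitem[Rubinstein(1989)]{Rubinstein89}
Rubinstein, A. (1989). The electronic mail game: Strategic behavior under
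``almost common knowledge''. \emph{American Economic Review}, 79.

\bibitem[Siegel(2009)]{Siegel09}
Siegel, R. (2009). All-pay contests. \emph{Econometrica}, 77.

\bibitem[Song et~al.(2023)]{SLF23}
Song, Z., Ling, C.~K., \& Fang, F. (2023). Multi-defender security games with
schedules. arXiv:2311.16392.

\bibitem[Yu et~al.(2023)]{YXC23}
Yu, Y., Xu, H., \& Chen, H. (2023). Learning correlated Stackelberg equilibrium
in general-sum multi-leader-single-follower games. In \emph{AISTATS}.
arXiv:2210.12470.

\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
In case (a), $\rho m\ge5$, so $\lambda>2$. In case (b), $\lambda\ge4\rho$. In
both cases,
\begin{equation}\label{eq:key}
\lambda+(1-\rho)_+\,d\le\rho m(1-e^{-d}).
\end{equation}
For $z<L$ we have
\[
b(z)=e^{\lambda z}(1-e^{-d})/\lambda,\qquad a(z)\le e^{\lambda z}d/\lambda .
\]
The first formula gives the stated distribution of $x$. Also
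$\rho\gamma=\rho-1$, and $\Delta(z,t)=\rho|e^{t-z}-1|$ for $z,t\ge0$. The loss
from flat effort $\phi(t)$ tends to the loss $\rho$ of full coverage as
$t\to\infty$, so it suffices to consider finite $t$.

\emph{Positive signals.} Let $0<z<L$. By \eqref{eq:key},
$\rho g(z)\ge e^{\lambda z}$. For $t>z$, therefore,
\[
\int_z^tf(z,x)\,dx\le(t-z)e^{\lambda z}\le(e^{t-z}-1)\rho g(z),
\]
which is (Up). For $0\le t<z$, put $s=z-t\le L$. Then
\[
m\int_t^zf(y,z)\,dy
=mb(z)\min\Bigl\{1,\frac{1-e^{-\lambda s}}{1-e^{-d}}\Bigr\}
\ge mb(z)(1-e^{-\lambda s}).
\]
In case (a), $g\le mb$ and $1-e^{-\lambda s}\ge\rho(1-e^{-s})$, which gives
(Down). In case (b), $a(z)\le b(z)\,m\ln m/(m-1)\le mb(z)$, so $g\le2mb$. Since
$\lambda\ge4\rho$ and $\rho L\le1/4$,
\[
1-e^{-\lambda s}\ge\tfrac12\min\{\lambda s,1\}\ge2\rho s\ge2\rho(1-e^{-s}),
\]
which again gives (Down). By Lemma~\ref{lem:obey}, nobody gains by disobeying a
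positive recommendation.

\emph{The zero recommendation.} The event $\{x\le0\}$ has probability $\eta$
and mass $Z_0=(1-e^{-d})/\lambda^2$ under $f$. Since
$\int_{-d/\lambda}^0e^{\lambda y}dy=\lambda Z_0$, the event $\{y\le0<x\}$ has
mass at most $dZ_0$. Its part with $x<t$ has mass at most $\lambda tZ_0$.

Let each defender consider replacing the zero vector by one fixed vector of
effort $\phi(t)=\rho w$, where $t>0$ and $w=1-e^{-t}$. On $\{x\le0\}$, the
gains sum to at most $1-n\rho w$. On $\{y\le0<x\}$, only the scapegoat moves,
and she almost surely gains at most $(1-\rho)w+e^{-t}\one_{x<t}$. Using
$te^{-t}\le w$ and \eqref{eq:key}, the integral of the total gain against $f$
is at most
\[
Z_0\bigl(1-n\rho w+(1-\rho)_+\,dw+\lambda w\bigr)\le Z_0 .
\]
If the replacement vector has effort zero, the gains sum to at most $1$ on
$\{x\le0\}$ and to at most $0$ elsewhere, so the same bound holds. After
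normalization, the expected gains sum to at most $\eta$. By symmetry, each is
at most $\eta/n$ in loss, which is $\epsilon$ in utility.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
(i) Let the defenders choose flat efforts independently, with
$\Pr[x_i>t]=((1-t)/h(t))^{1/m}$ for $0\le t\le1$. Every flat effort in $[0,1]$
loses exactly $1$, and no vector loses less. So this is an equilibrium.

Now take any mixed Nash equilibrium. Let $\Lambda_i$ be the expected loss of
defender $i$, and let $s_i$ be the top of the support of $x_i$. Zero coverage
guarantees $\Lambda_i\le1$. Almost every vector that $i$ uses is a best
response, so $s_i\le\Lambda_i\le1<\rho$. Any other defender $j$ is safe at
efforts just above $s_i$, so $\Lambda_j\le s_i\le\Lambda_i$. Hence all the
$\Lambda_i$ are equal.

Let $y_0$ be the lowest point of any effort support. Suppose that two defenders
have atoms at $y_0$. Then some defender is, with positive probability, attacked
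while tied at $y_0$. Since $h(y_0)>0$, she gains by replacing her vectors of
effort $y_0$ by a flat effort just above $y_0$, a contradiction. So there is a
defender $i$ whose support contains $y_0$, and none of whose opponents has an
atom there. At effort $t$ she loses at least
$t+h(t)\Pr[x_j>t\text{ for all }j\ne i]$. This expression is right-continuous,
and at $t=y_0$ it equals $y_0+h(y_0)\ge1$. Thus $\Lambda_i=1$ and $\Lambda=n$.

(ii) Put $p=2/n\le\rho$. With probability $p$ everyone uses flat effort $p$,
and otherwise everyone uses zero coverage. Each defender loses at most
$p^2+1/n\le p$, and $\Lambda\le1+4/n$. A fixed vector of effort $t\ge p$ loses
at least $p$. A fixed vector of effort $t<p$ loses at least
$t+ph(t)=p+t(1-p/\rho)\ge p$.
\end{proof}

\end{document}
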